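# Sharp Time-Constant Thresholds for Integrated Optimization and Control of Linear Building Models with Unactuated Walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which buildings the interconnection of a primal-dual optimizer and PI-controlled rooms, proposed by Hatanaka, Zhang, Shi, Zhu and Li, is guaranteed to work. For a linear RC model with constant disturbances, we prove convergence to the optimal temperatures whenever the slowest thermal time constant is at most $(1+\sqrt2)^4=17+12\sqrt2$ times the fastest. This holds for every smooth convex energy cost, all strictly feasible smooth convex input constraints, and all optimizer and PI gains, provided the reference feedforward gain is small enough (zero at the threshold). Every larger ratio admits a two-room building that diverges for some cost and gains. The result follows from a test on the DC gain $M$ and the room block $A_1$ of the system matrix, which is exact over all symmetric positive definite models sharing these two matrices. The test gives two more sharp thresholds, $9+4\sqrt5$ and $8$, which do not involve the wall capacitances. Finally, a four-node building shows that the hypothesis $MA_1+A_1M>0$ of the original convergence theorem is not sufficient.

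## I. Introduction

Heating, ventilation and air-conditioning (HVAC) accounts for much of the energy used in buildings. One way to reduce it is to run an optimization algorithm in closed loop with the building, so that the temperatures settle at the optimum for heat gains that are never measured.

Such loops are usually stabilized by slowing the optimizer down [2], [3], or certified by a linear matrix inequality for a fully known plant [4]. Bianchi and Dörfler [5], [6] obtain convergence at every optimizer gain for broad classes of nonlinear plants, but their explicit conditions require a sufficiently strongly convex input cost. The design of Hatanaka et al. [1] aims to avoid both a slow optimizer and strong convexity, while leaving the walls unmeasured and unactuated. Its analysis rests on the assumption

$$MA_1+A_1M>0, \tag{A}$$

where $M$ is the DC gain of the rooms and $A_1$ is the room block of the system matrix. The assumption is supported there by an appeal to diagonal dominance.

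In this paper, we ask what physical property of a building makes this design work, and how much $M$ and $A_1$ reveal about it. It turns out that (A) tests only one end of a matrix interval. The correct condition is

$$MX+XM\ge 0\quad\text{for all symmetric }X\text{ with }M^{-1}\le X\le A_1,$$

and it can be checked by a search over one scalar. If it holds, the loop converges under the assumptions stated in the abstract. If it fails, some positive definite model with the same $M$ and $A_1$ diverges for a suitable cost and gains. For one quadratic cost, no linear time-invariant controller then works for all such models. These models need not have the sign pattern of a thermal network, but our three numerical thresholds are sharp among thermal networks.

Matrices of the form $XY+YX$ have a long history. The bounds of Strang [7] and Nicholson [8] give positivity when $(\sqrt{\operatorname{cond}X}-1)(\sqrt{\operatorname{cond}Y}-1)<2$. They yield (A) for time-constant ratios below $3+2\sqrt2$, and our threshold is the square of this number. Lin [9] proved an upper bound on $\Phi(A)\Phi(A^{-1})+\Phi(A^{-1})\Phi(A)$ for unital positive maps $\Phi$, and noted that this matrix need not be positive. We obtain its sharp lower bound, which we have not found in the literature. Two of our tools are classical: the scalar multiplier in Lemma 2 is in the spirit of Petersen's lemma [10], and Theorem 2(ii) uses the sign obstruction from simultaneous stabilization [11].

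The paper proceeds as follows. We first recall the model and the optimization dynamics of [1]. We then give a passivity analysis of the physical dynamics, and prove convergence of the interconnection together with a converse. Next, we derive the sharp thresholds. Finally, we present a counterexample to [1, Theorem 1]. All references to [1] are to its arXiv version.

## II. Problem Settings

### A. Preliminary

We write $\operatorname{He}X=(X+X^\top)/2$ and $\|v\|_M^2=v^\top Mv$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and matrix inequalities are in the semidefinite order.

**Definition 1.** A system with input $u$ and output $y$ is *output feedback passive with index* $\gamma\in\mathbb R$ if a nonnegative storage function $S$ satisfies $\dot S\le y^\top u-\gamma\|y\|^2$ along all trajectories.

We use Hurwitz's theorem in the following form. If analytic functions converge locally uniformly on a domain to a function that has a zero and is not identically zero, then they eventually have zeros near that zero.

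### B. System Description

The building has $n_1$ *rooms*, which are measured and actuated, and $n_2$ *walls*, which are neither. Zone $i$ has capacitance $C_i$, resistance $R_i$ to the outside, and resistance $R_{ij}$ to zone $j$. Room $i$ receives a nominal mass flow $\bar m_i$ of air with specific heat $a_i$. Linearizing and scaling temperatures by $C_i^{1/2}$, as in [1], gives

$$\dot x=-Ax+B(u+d_{\rm q})+d_{\rm a},\qquad x=\begin{bmatrix}x_1\\x_2\end{bmatrix},\quad B=\begin{bmatrix}I_{n_1}\\0\end{bmatrix}. \tag{1}$$

The heat gain $d_{\rm q}$ is unknown and the ambient term $d_{\rm a}$ is known. Both are constant unless stated otherwise. The matrix $A=C^{-1/2}(R+L+\bar U)C^{-1/2}$ is positive definite. Here $C$, $R$ and $\bar U$ are diagonal with entries $C_i$, $1/R_i$ and $a_i\bar m_i$ (zero for walls), and $L$ is the Laplacian with weights $1/R_{ij}$. We write

$$A=\begin{bmatrix}A_1&A_2^\top\\A_2&A_3\end{bmatrix},\qquad M=B^\top A^{-1}B,\qquad D=A_2^\top A_3^{-1}A_2=A_1-M^{-1}\ge0. \tag{2}$$

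**Definition 2.** A *model* is a symmetric positive definite matrix $A$ partitioned as in (2). It is a *building* if its off-diagonal entries are nonpositive. A *completion* of $(M,A_1)$ is a model with these two matrices and any number of walls.

Every building in this sense comes from a thermal network. Indeed, $A^{-1}\mathbf 1$ has positive entries. With $C^{1/2}=\operatorname{diag}(A^{-1}\mathbf 1)$, the matrix $C^{1/2}AC^{1/2}$ has nonpositive off-diagonal entries and positive row sums. Note also that changing the wall capacitances of a building changes neither $M$ nor $A_1$.

### C. Optimization Problem

The desired steady state solves

$$\min_{z}\ \tfrac12\big\|M(z+d_{\rm q})+B^\top A^{-1}d_{\rm a}-h\big\|^2+f(z)\quad\text{subject to}\quad g(z)\le0, \tag{3}$$

where $h$ is the preferred room temperature. We include the factor $1/2$ because the optimality conditions and dynamics of [1] correspond to it.

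**Assumption 1.** The function $f$ and the components of $g$ are convex with locally Lipschitz gradients, and $g(z)<0$ for some $z$.

Problem (3) then has a unique solution $z^*$. With $x^*=A^{-1}(B(z^*+d_{\rm q})+d_{\rm a})$, there is $\lambda^*\ge0$ such that

$$M(x_1^*-h)+\nabla f(z^*)+\nabla g(z^*)\lambda^*=0,\qquad g(z^*)\le 0,\qquad \lambda^{*\top}g(z^*)=0. \tag{4}$$

A tilde denotes the deviation of a variable from its starred value.

## III. Optimization Dynamics

Given an estimate $\hat d_{\rm q}$ of the heat gain, the optimizer of [1] produces a reference $r$ by

$$\begin{aligned}\dot z&=-\alpha\{M(r-h)+\nabla f(z)+\nabla g(z)\lambda\},\qquad \dot\lambda=[g(z)]^+_\lambda,\\ r&=M(z+\hat d_{\rm q})+B^\top A^{-1}d_{\rm a}.\end{aligned} \tag{5}$$

Here $\alpha>0$ and $\lambda(0)\ge0$. The $l$-th entry of $[g]^+_\lambda$ is zero if $\lambda_l=0$ and $g_l<0$, and is $g_l$ otherwise. Solutions are understood in the Carathéodory sense [12].

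The next property is standard and appears in [1] in an equivalent form.

**Lemma 1.** Under Assumption 1, the function $S_{\rm o}=\frac1{2\alpha}\|\tilde z\|^2+\frac12\|\tilde\lambda\|^2$ satisfies $\dot S_{\rm o}\le-\tilde z^\top M(r-x_1^*)$ almost everywhere.

*Proof.* The definition of the projection, (4) and convexity give, in turn,

$$\tilde\lambda^\top\dot\lambda\le\tilde\lambda^\top g(z)\le\tilde\lambda^\top(g(z)-g(z^*))\le\tilde z^\top(\nabla g(z)\lambda-\nabla g(z^*)\lambda^*).$$

The claim follows from (4), (5) and $\tilde z^\top(\nabla f(z)-\nabla f(z^*))\ge0$. ∎

## IV. Physical Dynamics

### A. Controller

Let $e=r-x_1$ and $F=[-I\ \ A_2^\top A_3^{-1}]$. The local controller and the disturbance estimate of [1] are

$$\begin{aligned}\dot\xi&=k_{\rm I}e,\qquad u=k_{\rm P}e+\xi+\kappa r+Fd_{\rm a},\\ \hat d_{\rm q}&=(M^{-1}-\kappa I)r-(k_{\rm P}+\kappa)e-\xi,\end{aligned} \tag{6}$$

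with $k_{\rm P},k_{\rm I}>0$. The feedforward gain $\kappa$ is positive in [1], and we also allow $\kappa=0$.

### B. Passivity Analysis for Physical Dynamics

The optimizer sees the temperatures through the weight $M$. The relevant supply rate is therefore $\tilde x_1^\top M\tilde u$, where $\tilde u=u-z^*$. We introduce the *margin*

$$\gamma=\min\big\{\lambda_{\min}(\operatorname{He}MX):\ X=X^\top,\ M^{-1}\le X\le A_1\big\}. \tag{7}$$

The choice $X=M^{-1}$ shows $\gamma\le1$. Assumption (A) concerns only the choice $X=A_1$.

**Lemma 2.** The margin satisfies

$$\gamma=1-\min_{\tau>0}\phi(\tau),\qquad \phi(\tau)=\frac{\|(M-\tau I)D(M-\tau I)\|}{4\tau}. \tag{8}$$

The minimum in (7) is attained at $X=M^{-1}+D^{1/2}PD^{1/2}$ for an orthogonal projector $P$ of rank at most one.

*Proof.* See Appendix I. ∎

**Lemma 3.** Let $\tau$ minimize $\phi$, and set $\Pi=\operatorname{diag}(M,\tau I_{n_2})$. Then $x^\top\Pi Ax\ge\gamma\|x_1\|^2$ for all $x$. Hence (1) is output feedback passive from $M\tilde u$ to $\tilde x_1$ with index $\gamma$ and storage function $\frac12\tilde x^\top\Pi\tilde x$.

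*Proof.* Put $N=A_3^{-1/2}A_2$ and $y=Nx_1+A_3^{1/2}x_2$, so that $N^\top N=D$. The two blocks of $Ax$ are $M^{-1}x_1+N^\top y$ and $A_3^{1/2}y$. Therefore

$$x^\top\Pi Ax=\|x_1\|^2+y^\top N(M-\tau I)x_1+\tau\|y\|^2\ge(1-\phi(\tau))\|x_1\|^2.$$

Since $\Pi B=BM$, the derivative of the storage function is $\tilde x_1^\top M\tilde u-\tilde x^\top\Pi A\tilde x$. ∎

## V. Interconnection of Optimization and Physical Dynamics

We now connect (1), (5) and (6). Since $B^\top A^{-1}=-MF$, eliminating $\hat d_{\rm q}$ gives $z=u+\kappa e$. With $\xi^*=z^*-\kappa x_1^*-Fd_{\rm a}$, we obtain

$$\dot{\tilde x}=-A\tilde x+B\tilde u,\qquad \dot{\tilde\xi}=k_{\rm I}e,\qquad \tilde z=\tilde u+\kappa e=(k_{\rm P}+2\kappa)e+\tilde\xi+\kappa\tilde x_1. \tag{9}$$

The last equation expresses $e$ through the state $(x,\xi,z,\lambda)$, so the loop is well posed.

**Theorem 1.** Suppose that Assumption 1 holds, $\gamma\ge0$, and $0\le\kappa\|M\|\le2\gamma$. Then, for all $\alpha,k_{\rm P},k_{\rm I}>0$, the equilibrium $(x^*,\xi^*,z^*,\lambda^*)$ is Lyapunov stable. Every solution with $\lambda(0)\ge0$ is bounded and satisfies $x\to x^*$ and $z\to z^*$.

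*Proof.* Define

$$S=S_{\rm o}+\tfrac12\tilde x^\top\Pi\tilde x+\tfrac1{2k_{\rm I}}\|\tilde\xi\|_M^2,\qquad W(x)=x^\top\Pi Ax-\tfrac\kappa2\|x_1\|_M^2.$$

By Lemma 3, $W(x)\ge(\gamma-\kappa\|M\|/2)\|x_1\|^2\ge0$. From (9) and $r-x_1^*=\tilde x_1+e$,

$$\tilde z^\top M(r-x_1^*)=\tilde u^\top M\tilde x_1+\tilde\xi^\top Me+2\kappa e^\top M\tilde x_1+(k_{\rm P}+2\kappa)\|e\|_M^2.$$

Combining this with Lemma 1 yields

$$\dot S\le-W(\tilde x)-\tfrac\kappa2\|\tilde x_1+2e\|_M^2-k_{\rm P}\|e\|_M^2. \tag{10}$$

The function $S$ is a positive definite quadratic form, so stability and boundedness follow. The state then has a bounded derivative, and Barbalat's lemma shows that all three terms on the right of (10) tend to zero. Consequently,

$$e\to0,\qquad\kappa\tilde x_1\to0,\qquad\tilde x^\top\Pi A\tilde x\to0.$$

In particular, $\tilde u-\tilde\xi\to0$ and $\dot{\tilde\xi}\to0$. The vector $w=\tilde x-A^{-1}B\tilde\xi$ obeys

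$$\dot w=-Aw+B(\tilde u-\tilde\xi)-A^{-1}B\dot{\tilde\xi},$$

so $w\to0$. Since $B^\top A^{-1}\Pi B=M^2$ and $\tilde\xi$ is bounded, we get $\tilde x^\top\Pi A\tilde x-\|M\tilde\xi\|^2\to0$. Thus $\tilde\xi\to0$, and then $\tilde x\to0$ and $\tilde z\to0$. ∎

**Corollary 1.** Suppose in addition that $\kappa\|M\|<2\gamma$, and let the heat gain be $d_{\rm q}+\tilde w(t)$. Starting from the equilibrium, on every finite time interval,

$$\|\tilde x_1\|_{\mathcal L_2}\le(\gamma-\kappa\|M\|/2)^{-1}\|M\tilde w\|_{\mathcal L_2}.$$

*Proof.* The disturbance adds $\tilde x_1^\top M\tilde w$ to the right side of (10). Integrate and apply the Cauchy–Schwarz inequality. ∎

We turn to the converse. Call a model *destabilizable* if, for every $\kappa\ge0$ and $k_{\rm I}>0$, there are $\alpha,k_{\rm P}>0$ and $Q\ge0$ for which the loop with $f(z)=\frac12z^\top Qz$ and $g\equiv-1$ has a solution with unbounded $x_1$.

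For such $f$ and $g$, and with $\lambda(0)=0$, the loop is linear. Define

$$Y(s)=sI+A_1-A_2^\top(sI+A_3)^{-1}A_2,\qquad \mu(s)=\frac{s}{(k_{\rm P}+\kappa)s+k_{\rm I}}.$$

The transfer matrix from $u$ to $x_1$ is $Y(s)^{-1}$, and $Y(0)=M^{-1}$. For signals proportional to $\exp(st)$ with $\operatorname{Re}s>0$, the equations (9) reduce to $\tilde u=Y\tilde x_1$ and $e=\mu(Y-\kappa I)\tilde x_1$. The optimizer equation becomes $H(s)\tilde x_1=0$, where

$$H(s)=\Big(\frac s\alpha I+Q\Big)\big(Y+\kappa\mu(Y-\kappa I)\big)+M\big(I+\mu(Y-\kappa I)\big). \tag{11}$$

Hence a zero of $\det H$ in the open right half-plane gives, on taking real or imaginary parts, a solution with unbounded $x_1$.

**Lemma 4.** A model is destabilizable if $\operatorname{He}MA_1$ has a negative eigenvalue, or if $\operatorname{He}MY(s_0)$ has one for some real $s_0>0$.

*Proof.* See Appendix II. ∎

**Theorem 2.** Suppose that $\gamma<0$.

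(i) Some completion of $(M,A_1)$ is destabilizable.

(ii) Let $h=0$, $d_{\rm a}=0$ and $g\equiv-1$. There is $Q>0$ such that, for $f(z)=\frac12z^\top Qz$, no single controller

$$\dot\chi=A_c\chi+B_cx_1,\qquad u=C_c\chi+D_cx_1$$

gives, for every completion, an exponentially stable loop whose equilibrium is optimal for every constant $d_{\rm q}$.

*Proof.* Take $P$ from Lemma 2 and put $Y_0=M^{-1}+D^{1/2}PD^{1/2}$. There is a unit vector $w$ with $w^\top MY_0w=\gamma$. For $\varepsilon>0$, define a completion with $n_1$ walls by

$$A_3=\varepsilon P+\varepsilon^{-1}(I-P),\qquad A_2=A_3^{1/2}D^{1/2}. \tag{12}$$

For each fixed $s>0$, as $\varepsilon\to0$,

$$Y_\varepsilon(s)=sI+M^{-1}+D^{1/2}s(sI+A_3)^{-1}D^{1/2}\ \longrightarrow\ sI+Y_0.$$

Choosing first $s_0$ and then $\varepsilon$ small gives $w^\top MY_\varepsilon(s_0)w<0$. Lemma 4 now proves (i).

For (ii), let $v=Y_0w/\|Y_0w\|$, so that $v^\top MY_0^{-1}v<0$. Take $Q=\delta I+q(I-vv^\top)$. As $q\to\infty$,

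$$q^{1-n_1}\det(Q+MY_0^{-1})\to\delta+v^\top MY_0^{-1}v.$$

We can therefore fix $\delta,q>0$ with $\det(Q+MY_0^{-1})<0$.

Suppose that a controller as described exists. Its equilibria satisfy $Qu+Mx_1=0$ and $x_1=M(u+d_{\rm q})$, so $x_1$ takes every value as $d_{\rm q}$ varies. From $A_c\chi+B_cx_1=0$, the range of $B_c$ lies in that of $A_c$. The closed-loop matrix is nonsingular, so $[A_c\ B_c]$ has full row rank, and hence $A_c$ is nonsingular. The controller's transfer matrix $K(s)$ thus satisfies $K(0)=-Q^{-1}M$.

Choose $s_0>0$ so small that $A_c$ has no eigenvalue in $[0,s_0]$ and $\det(I-K(s_0)(s_0I+Y_0)^{-1})<0$. For small $\varepsilon$, the function $\det(I-K(s)Y_\varepsilon(s)^{-1})$ is then negative at $s_0$. At $s=0$ it equals $\det(I+Q^{-1}M^2)>0$. It has a zero in between, which is a positive closed-loop eigenvalue. This is a contradiction. ∎

Thus the loop with $\kappa=0$ converges for all completions, all problems satisfying Assumption 1, and all gains if and only if $\gamma\ge0$.

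## VI. Sharp Thresholds

In this section, we bound the margin by three dimensionless ratios:

$$\rho=\frac{\lambda_{\max}(A)}{\lambda_{\min}(A)},\qquad \beta=\|A_1\|\,\|M\|,\qquad \eta=\|D\|\,\|M\|.$$

The first is the ratio of the slowest time constant to the fastest. The other two do not depend on the wall capacitances. The following is our main result.

**Theorem 3.** Every model satisfies

$$\gamma\ge1-\frac{(\rho^{1/4}-\rho^{-1/4})^4}{16},\qquad \gamma\ge1-\frac{(\sqrt\beta-1)^3}{8\sqrt\beta},\qquad \gamma\ge1-\frac\eta8. \tag{13}$$

In particular, $\gamma\ge0$, so that Theorem 1 applies, under any one of the conditions

$$\rho\le17+12\sqrt2\approx33.97,\qquad \beta\le9+4\sqrt5\approx17.94,\qquad \eta\le8. \tag{14}$$

Each bound in (13) is best possible among buildings with two rooms and at most two walls. For each of the three ratios, every value above its threshold in (14) is taken by a destabilizable building of this size. In the case of $\beta$, this building can be chosen with $A_1=I$, so that it satisfies (A).

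*Proof.* We prove the bounds here and their sharpness in Appendix III. The quantities $\gamma,\rho,\beta,\eta$ are invariant under positive scaling of $A$. In each case we bound $D$ by a function of $M$, which reduces (8) to a scalar inequality for the eigenvalues $m$ of $M$.

*The ratio $\rho$.* Scale $A$ so that its spectrum lies in $[\rho^{-1/2},\rho^{1/2}]$, and put $c=(\rho^{1/2}+\rho^{-1/2})/2$. Then $A+A^{-1}\le2cI$, and the upper left block gives

$$D\le2cI-M-M^{-1}.$$

For $\tau=(c+1)/2$ and $m>0$, direct expansion shows that

$$(c-1)^2\tau-\Big(2c-m-\frac1m\Big)(m-\tau)^2=\frac{\big(m^2-(c+\tau)m+\tau\big)^2}{m}\ge0. \tag{15}$$

Hence $\phi(\tau)\le(c-1)^2/4=(\rho^{1/4}-\rho^{-1/4})^4/16$. This is at most one exactly when $\rho^{1/4}\le1+\sqrt2$.

*The ratio $\beta$.* Scale $A$ so that $\|A_1\|=1$. Then $I\le M\le\beta I$ and $D\le I-M^{-1}$. Put

$$b=\sqrt\beta,\qquad m_0=\frac{b+1}2,\qquad \tau=bm_0,\qquad \delta=\frac{(b-1)^3}{8b}.$$

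For $1\le m\le\beta$, we have

$$4\tau\delta-\Big(1-\frac1m\Big)(m-\tau)^2=\frac{(\beta-m)(m-m_0)^2}{m}\ge0. \tag{16}$$

Hence $\phi(\tau)\le\delta$. Since $(b-1)^3-8b=(b+1)(b^2-4b-1)$, we have $\delta\le1$ exactly when $b\le2+\sqrt5$.

*The ratio $\eta$.* For $\tau=\|M\|/2$ we have $\|M-\tau I\|\le\tau$. Thus $\phi(\tau)\le\|D\|\tau/4=\eta/8$. ∎

The third condition can be verified from local data. For room $i$, define its rates of exchange with the walls and with the outside and supply air:

$$\nu_i=\frac1{C_i}\sum_{j\text{ wall}}\frac1{R_{ij}},\qquad \sigma_i=\frac1{C_i}\Big(\frac1{R_i}+a_i\bar m_i\Big).$$

**Corollary 2.** If $\max_i\nu_i\le8\min_i\sigma_i$ and all $\sigma_i>0$, then $\gamma\ge0$, whatever the floor plan and the wall capacitances. The constant $8$ cannot be increased.

*Proof.* We have $x_1^\top M^{-1}x_1=\min_{x_2}x^\top Ax\ge x_1^\top\operatorname{diag}(\sigma_i)x_1$. Deleting the room-to-room conductances and the terms $\sigma_i$ leaves a positive semidefinite matrix with blocks $\operatorname{diag}(\nu_i)$, $A_2$ and $A_3$. Its Schur complement gives $D\le\operatorname{diag}(\nu_i)$. Hence $\eta\le\max_i\nu_i/\min_i\sigma_i$. Sharpness follows from the last example in Appendix III. ∎

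The first bound in (13) also supplies the lower companion to Lin's upper bound $(a+b)^2/(2ab)$ in [9].

**Corollary 3.** Let $\Phi$ be a unital positive linear map on matrices, and let $0<aI\le A\le bI$. Then

$$\Phi(A)\Phi(A^{-1})+\Phi(A^{-1})\Phi(A)\ge\Big(2-\frac{(\sqrt b-\sqrt a)^4}{8ab}\Big)I,$$

and the constant is best possible.

*Proof.* Scale so that $ab=1$, and put $M=\Phi(A^{-1})$ and $D=\Phi(A)-M^{-1}$. Choi's inequality $\Phi(A^{-1})\ge\Phi(A)^{-1}$ [13] gives $D\ge0$. Applying $\Phi$ to $A+A^{-1}\le2cI$ gives $D\le2cI-M-M^{-1}$. Now use (15) and inequality (17) of Appendix I with $Z=D$, which also holds for Hermitian matrices. The first example in Appendix III attains the bound. ∎

We close the section with three remarks.

The margin does not depend on the wall capacitances. It is therefore enough that the condition on $\rho$ hold for one fictitious choice of them. This matters because heavy walls can make the true $\rho$ very large.

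For a given $A$, the condition on $\rho$ covers every choice of actuated zones. By Theorem 3 and the first example in Appendix III, $\rho<17+12\sqrt2$ is also the exact range in which the time constants alone guarantee (A).

If there is only one wall, then $D$ has rank at most one and the interval in (7) is a line segment. Concavity of $\lambda_{\min}$ then shows that (A) implies $\gamma>0$. The same implication holds for one room, where $\gamma=1$. The next example is minimal in this sense.

## VII. Example

Consider a chain consisting of a fast wall, two rooms and a slow wall:

$$A=\begin{bmatrix}14&-2&-\sqrt{156}&0\\-2&18&0&-\sqrt{13/12}\\-\sqrt{156}&0&12&0\\0&-\sqrt{13/12}&0&1/12\end{bmatrix},\qquad D=13I,\qquad M=\begin{bmatrix}5&2\\2&1\end{bmatrix}.$$

Here $MA_1+A_1M=2I+26M$, so (A) holds. The further requirement $MA_1+A_1M-2\kappa M>0$ of [1] holds for $\kappa=1$. However, (8) gives $\gamma=-23/3$, with the minimum at $\tau=3$.

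Take the cost $f(z)=\frac12(4z_1+z_2)^2$, which penalizes a weighted total flow, and $g\equiv-1$. Choose $\kappa=1$, $k_{\rm P}=90$, $k_{\rm I}=9$ and $\alpha=1000$. Then $\mu(1)=1/100$, and (11) gives exactly

$$Y(1)=\begin{bmatrix}3&-2\\-2&18\end{bmatrix},\qquad H(1)=\begin{bmatrix}45.30302&42.59798\\12.07798&11.23817\end{bmatrix}.$$

Thus $\det H(1)<510-514<0$, whereas $\det H(0)=\det(Q+M^2)/\det M>0$. The loop has a real eigenvalue in $(0,1)$, along which the room temperatures diverge.

All hypotheses of [1, Theorem 1] are met, so that theorem is false as stated. The gap is in the proof of [1, Lemma 9], where solvability of a Riccati inequality is inferred from stabilizability and detectability. The quadratic and constant terms of that inequality are both positive semidefinite, and in that case these two properties do not suffice. Lemma 3 replaces this step with an explicit storage function.

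## VIII. Conclusion

We determined exactly what the matrices $M$ and $A_1$ can certify, over positive definite models, about the integrated design of [1]. For the linear model, this gave three thresholds, $17+12\sqrt2$, $9+4\sqrt5$ and $8$, each sharp among two-room buildings. We also showed that the original assumption does not ensure convergence. We have not determined the exact test when completions are restricted to thermal networks, for which $\gamma\ge0$ remains sufficient, and we have not treated the bilinear model.

## Appendix I. Proof of Lemma 2

Write $X=M^{-1}+Z$ with $0\le Z\le D$, so that $\operatorname{He}MX=I+\operatorname{He}MZ$. For every $\tau>0$,

$$2\tau(MZ+ZM)=(M+\tau I)Z(M+\tau I)-(M-\tau I)Z(M-\tau I)\ge-(M-\tau I)D(M-\tau I). \tag{17}$$

Hence $\gamma\ge1-\phi(\tau)$.

For the reverse inequality, the case $D=0$ is trivial. Otherwise $\phi$ tends to infinity as $\tau\to0$ and as $\tau\to\infty$, so it has a minimizer $\tau$. If $\phi(\tau)=0$, take $P=0$. Suppose now that $\phi(\tau)>0$.

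The number $\phi(\tau)$ is the largest eigenvalue of

$$\Gamma(\tau)=\tfrac14\big(\tau^{-1}MDM+\tau D-MD-DM\big).$$

The right and left derivatives of $\phi$ are the maximum and minimum of $w^\top\Gamma'(\tau)w$ over unit vectors $w$ in the top eigenspace. At a minimizer, the former is nonnegative and the latter is nonpositive. Some such $w$ therefore satisfies $w^\top\Gamma'(\tau)w=0$.

This means that $p_1=\tau D^{1/2}w$ and $p_2=D^{1/2}Mw$ have equal norms. Their difference $p=p_1-p_2$ satisfies

$$\|p\|^2=4\tau\phi(\tau)>0,\qquad p^\top p_1=-p^\top p_2=\tfrac12\|p\|^2.$$

With $P=pp^\top/\|p\|^2$, the matrix $Z=D^{1/2}PD^{1/2}$ lies between $0$ and $D$, and

$$w^\top MZw=\tau^{-1}p_2^\top Pp_1=-\frac{\|p\|^2}{4\tau}=-\phi(\tau).$$

Hence $\gamma\le1-\phi(\tau)$, and this $Z$ attains the minimum. ∎

## Appendix II. Proof of Lemma 4

For a real unit vector $v$, put $\psi(s)=v^\top MY(s)^{-1}v$. We first find $v$ and $\alpha$ such that $s/\alpha+\psi(s)$ has a zero with positive real part.

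Suppose that $w^\top MY(s_0)w<0$, and take $v$ proportional to $Y(s_0)w$. Then $\psi(s_0)<0$, while $\psi(0)=\|Mv\|^2>0$. For large $\alpha$, the function $s/\alpha+\psi(s)$ changes sign on $(0,s_0)$.

Suppose instead that $a=v^\top MA_1v<0$, and put $m=v^\top Mv$. As $|s|\to\infty$,

$$\psi(s)=\frac ms-\frac a{s^2}+O(|s|^{-3}).$$

Let $\Omega=\sqrt{\alpha m}$ and $s=\mathrm i\Omega+\zeta$. As $\alpha\to\infty$,

$$\frac{s\Omega}{m}\Big(\frac s\alpha+\psi(s)\Big)\longrightarrow2\mathrm i\Big(\zeta+\frac a{2m}\Big)$$

locally uniformly in $\zeta$. By Hurwitz's theorem, for large $\alpha$ there is a zero whose real part is close to $-a/(2m)>0$.

Fix such $v$ and $\alpha$, and let $Q=q(I-vv^\top)$. As $q\to\infty$,

$$q^{1-n_1}\det\Big(\frac s\alpha I+Q+MY(s)^{-1}\Big)\longrightarrow\frac s\alpha+\psi(s)$$

locally uniformly in the open right half-plane. We can therefore fix $q$ so that this determinant has a zero there.

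Finally, $|\mu(s)|\le1/k_{\rm P}$ in that half-plane. As $k_{\rm P}\to\infty$, the matrix $H(s)$ converges locally uniformly to $(sI/\alpha+Q+MY(s)^{-1})Y(s)$. A last application of Hurwitz's theorem gives a right half-plane zero of $\det H$. ∎

## Appendix III. Sharpness in Theorem 3

Separate orthogonal changes of the room coordinates and of the wall coordinates preserve $\gamma,\rho,\beta,\eta$ and destabilizability. We use them to turn models into buildings.

*The ratio $\rho$.* Given $\rho>1$, let $c$ be as in (15) and let $\theta=\sqrt{(c^2-1)/2}$. Consider the model with two rooms and one wall

$$A=\begin{bmatrix}\frac{c+1}2&\theta&\frac{c-1}2\\ \theta&c&\theta\\ \frac{c-1}2&\theta&\frac{c+1}2\end{bmatrix}.$$

Its eigenvalues are $1$ and $c\pm\sqrt{c^2-1}=\rho^{\pm1/2}$. Its inverse is obtained by replacing $\theta$ with $-\theta$. Hence

$$(MA_1)_{11}=\frac{(c+1)^2}4-\theta^2=1-\frac{(c-1)^2}4,$$

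and the first bound in (13) is attained at $X=A_1$. For $\rho>17+12\sqrt2$ this entry is negative, and Lemma 4 applies.

Rotate the room coordinates so that the $(3,1)$ entry vanishes. The matrix is then tridiagonal, and sign changes of the coordinates make its off-diagonal entries nonpositive. The result is a building.

*The ratio $\beta$.* Given $\beta>1$, use the notation of (16) and take $A_1=I_2$ and $M=\operatorname{diag}(m_0,\beta)$. Then

$$\phi(\tau')=\max_{m\in\{m_0,\beta\}}\Big(1-\frac1m\Big)\frac{(m-\tau')^2}{4\tau'}.$$

By (16), both terms equal $\delta$ at $\tau'=\tau$, and $m_0<\tau<\beta$. Raising $\tau'$ increases the first term, and lowering it increases the second. Hence $\gamma=1-\delta$. For $\beta>9+4\sqrt5$, the completion (12) is destabilizable for small $\varepsilon$.

This completion has two walls. Diagonalize $A_3$, and change the sign of one wall coordinate if necessary, so that the two rows of $A_2$ form an angle of at most $\pi/2$. Then rotate the room coordinates to place both rows in the nonpositive quadrant. Since $A_1=I$ is unaffected, the result is a building.

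*The ratio $\eta$.* Given $\eta>0$, take rooms with $C_1=3$, $C_2=1$ and $\sigma_1=\sigma_2=1$, joined by a conductance $\ell$. Attach a wall with $C_3=1$ to the second room by a conductance $\eta$:

$$A=\begin{bmatrix}1+\ell/3&-\ell/\sqrt3&0\\-\ell/\sqrt3&1+\ell+\eta&-\eta\\0&-\eta&\eta\end{bmatrix}.$$

Then $\|M\|=1$, $D=\operatorname{diag}(0,\eta)$ and $\max_i\nu_i=\eta$. As $\ell\to\infty$, the matrix $M$ tends to the orthogonal projector onto $(\sqrt3/2,\,1/2)^\top$. Therefore

$$\lambda_{\min}(\operatorname{He}MA_1)=1+\frac\eta2\Big(M_{22}-\sqrt{M_{12}^2+M_{22}^2}\Big)\longrightarrow1-\frac\eta8.$$

The third bound in (13) is approached, and for $\eta>8$ Lemma 4 applies once $\ell$ is large. ∎
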